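\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HG}{\mathcal{H}G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Thresholds for the Dimension of the Solution Set of a Weakly
Newton Differentiable Under-determined System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an under-determined system with $k$ more unknowns than equations be
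uniformly weakly Newton differentiable with constant $M$, and let its Newton
steps be at most $\Omega$ times as long as its residuals. We ask whether the
contraction condition $M\Omega<1$ forces the solution set to have dimension at
most $k$. For three or more unknowns, this property characterizes Euclidean
norms. For every matrix and every pair of norms we find the exact value of $M$
beyond which the dimension can exceed $k$. The sharp condition valid in all norms
is $M\Omega\le 1/(1+\lambda_k)$, where $\lambda_k$ is the maximal projection
constant. This gives the thresholds $1/2$, $3/7$ and $(3-\sqrt5)/2$ for
$k=1,2,3$. As $\theta=M\Omega$ tends to $1$, the supremum of the possible
Hausdorff dimensions is asymptotic to
$\frac{k}{1-\theta}\log\frac1{1-\theta}$.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton differentiability,
Under-determined systems, Hausdorff dimension, Projection constants

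\section{Introduction}
This work concerns the set $\Z$ of all solutions of a non-smooth equation
\begin{equation*}
  G(x)=0,
\end{equation*}
where $G:\R^m\to\R^n$ and $k=m-n\ge1$.

Pinta~\cite{Pin} solves such an equation by moving repeatedly to the nearest
solution of a linearization. The analysis there involves two constants: the
constant $M$ of uniform weak Newton differentiability on $\Z$, which measures the
error of the linearization, and a bound $\Omega$ on the ratio between the step and
the residual. The main theorem of~\cite{Pin} has $M=0$, and a remark after it
proposes $M\Omega<1$ as the corresponding condition for linear convergence.

For a square system, $M\Omega<1$ forces the zeros to be isolated, whatever the
norms. We ask for the under-determined counterpart:
\begin{quote}
\emph{How small must $M\Omega$ be for $\Z$ to have dimension at most $k$, and how
large can the dimension be otherwise?}
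\end{quote}
Both constants depend on the norms. Those in~\cite{Pin} are Euclidean, but the
method and its hypotheses make sense in any norm. Polyak and Tremba~\cite{PT}
take shortest Newton steps in general norms, the $\ell_1$ norm giving sparse
steps.

Our contribution is an answer in three parts.
\begin{enumerate}
\item Let $\Lambda(H)$ be the least norm of a \emph{linear} right inverse of the
  Newton differential $H$. For every $H$ and all norms, the critical value of $M$
  is $1/\Lambda(H)$ (Theorem~\ref{thm:radius}). Whenever
  $1/\Lambda(H)<M<1/\Omega$, there is a system on which the method converges
  linearly from every starting point, although $\Z$ has Hausdorff dimension
  greater than $k$.
\item The condition $M\Omega\le\theta$ forces dimension at most $k$ in all norms if
  and only if $\theta\le1/(1+\lambda_k)$ (Theorem~\ref{thm:universal}).
\item For $\theta<1$ the dimension is bounded in terms of $k$ and $\theta$ alone.
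  We find the best bound as $\theta\to1$, including its leading constant
  (Theorem~\ref{thm:asymptotic}).
\end{enumerate}

The closest earlier results are the following. The contraction principle gives a
Lipschitz implicit function when $G-H$ has Lipschitz constant below
$1/\Lambda(H)$, and the theorem of Graves~\cite{Gra} gives solvability up to
$1/\Omega$; see~\cite{DR}. Bartl and Fabian~\cite{BF} show that surjective
generalized Jacobians need not be invertible on a common subspace. This obstructs
the usual proof of an implicit function theorem, but does not decide the size of
$\Z$. Cs\"ornyei~\cite{Cso} constructs a Lipschitz quotient map $\R^3\to\R^2$ that
sends a plane to a point; such a map cannot satisfy the hypothesis of Graves. Our
upper bound in part~3 is the covering argument that Ma\~n\'e~\cite{Man} used for
attractors. What is new, to our knowledge, is that these sufficient conditions and
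bounds are sharp. The constructions use trace duality from the theory of minimal
projections, laminates from convex integration~\cite{MS,Far}, and a one-sided
variant of Assouad's embedding~\cite{Ass}.

\subsection{Notation, Definitions and Basic Properties}
The spaces $\R^m$ and $\R^n$ carry arbitrary norms, matrices carry the induced
operator norm, and $\|\cdot\|_*$ is the dual norm. We write $\ell_p^N$ for $\R^N$
with the $p$-norm, $\dim$ for Hausdorff dimension, and $\vol_j$ for Lebesgue
measure in dimension $j$. The Jacobian $\nabla g$ of a Lipschitz map exists almost
everywhere.

\begin{definition}[Step Bound and Linear Step Bound]
For a surjective $H\in\R^{n\times m}$ we put
\begin{equation*}
  \Omega(H)=\max_{\|y\|\le1}\ \min_{Hx=y}\|x\|,\qquad
  \Lambda(H)=\min\{\|S\|~|~S\in\R^{m\times n},\ HS=I\}.
\end{equation*}
\end{definition}
Always $\Omega(H)\le\Lambda(H)$. If the norm on $\R^m$ is Euclidean, that is,
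induced by an inner product, then the shortest solution of $Hx=y$ is $H^+y$, and
both constants equal $\|H^+\|$. If $H$ is the quotient map $\R^m\to\R^m/L$, with
the quotient norm on the target, then $\|H\|=\Omega(H)=1$.

\begin{definition}[Maximal Projection Constant]
The number $\lambda_k$ is the supremum, over all $N$ and all $k$-dimensional
subspaces $L\subseteq\ell_\infty^N$, of the least norm of a linear projection onto
$L$.
\end{definition}

We use three published results.
\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item (Chalmers and Lewicki~\cite{CL}; see also~\cite{DL}.) The number $\lambda_k$
  is the supremum of $\sum_{i,j}\sqrt{c_ic_j}\,|\Pi_{ij}|$ over all $N$, all
  probability vectors $c\in\R^N$, and all orthogonal projection matrices
  $\Pi\in\R^{N\times N}$ of rank $k$.
\item (Kakutani, James; see~\cite{Ami}.) A norm on $\R^m$, $m\ge3$, is Euclidean
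  if every linear hyperplane is the image of a projection of norm one.
\item (Moran, Hutchinson~\cite{Hut}.) Let $0<r<1$ and $T_ix=q_i+rx$ for
  $i=1,\dots,N$. Suppose that $U$ is non-empty, bounded and open, and that the
  sets $T_iU$ are disjoint subsets of $U$. Then there is a compact
  $F\subseteq\overline U$ with $F=\bigcup_iT_iF$ and
  $\dim F=\log N/\log(1/r)$.
\end{enumerate}
\end{proposition}
In part~1, projections of smaller rank also give sums at most $\lambda_k$: append
an identity block with zero weights. It is known that $\lambda_1=1$,
$\lambda_2=4/3$, $\lambda_3=(1+\sqrt5)/2$, and that $\lambda_k$ is of order
$\sqrt k$; see~\cite{DL} and its references.

\section{Weak Newton Differentiability}
We recall the notion introduced in~\cite{Pin}, on the set
$\Z=\{z~|~G(z)=0\}$.

\begin{definition}[Uniform Weak Newton Differentiability]\label{def:weak}
The map $G:\R^m\to\R^n$ is \emph{uniformly weakly Newton differentiable on $\Z$
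with constant $M$} if there are non-empty sets
$\HG(x)\subseteq\R^{n\times m}$, $x\in\R^m$, with the following property. For each
$\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{eq:weak}
  \|G(x)-H(x-z)\|\le(M+\eps)\|x-z\|
\end{equation}
whenever $z\in\Z$, $\|x-z\|\le\delta$ and $H\in\HG(x)$. We say that $G$ is
\emph{of class $(M,\Omega)$} if, in addition, all these matrices are surjective
and satisfy $\Omega(H)\le\Omega$.
\end{definition}

The Newton-type method replaces $x$ by a nearest point of the $k$-dimensional
affine space
\begin{equation*}
  \A(x,H)=\{y~|~G(x)+H(y-x)=0\},\qquad H\in\HG(x).
\end{equation*}

\begin{remark}
Our upper bounds need neither continuity of $G$ nor any regularity of $\HG$. All
our examples are Lipschitz and have a constant, single-valued Newton differential.
\end{remark}

\subsection{Examples}
The basic examples are Lipschitz perturbations of a linear map. The next statement
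is classical.

\begin{proposition}[Perturbations of a Linear Map]\label{prop:graves}
Let $H$ be surjective and let $G-H$ be $M$-Lipschitz. Then $G$ is of class
$(M,\Omega(H))$ with $\HG\equiv\{H\}$.
\begin{enumerate}
\item If $M\Omega(H)<1$, the method converges linearly to a zero from every
  starting point.
\item If $M\Lambda(H)<1$, then $\Z$ is a Lipschitz graph over $\ker H$.
\end{enumerate}
\end{proposition}
\begin{proof}
Inequality~\eqref{eq:weak} is immediate. A step from $x$ to $y$ satisfies
$\|y-x\|\le\Omega(H)\|G(x)\|$ and
\begin{equation*}
  \|G(y)\|=\|G(y)-G(x)-H(y-x)\|\le M\Omega(H)\|G(x)\|.
\end{equation*}
So the residuals and the steps decrease geometrically, which proves part~1. For
part~2, take a right inverse $S$ of norm $\Lambda(H)$ and write $x=a+Sb$ with
$a\in\ker H$. The equation becomes $b=(H-G)(a+Sb)$. Its right-hand side is a
uniform contraction in $b$ and is Lipschitz in $a$.
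\end{proof}

The two conditions differ already for standard norms. Consider
\begin{equation}\label{eq:example}
  H=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}
  :\ell_1^4\to\ell_\infty^3 .
\end{equation}
The columns and their negatives are the vertices of the cube, so $\Omega(H)=1$.
Permuting the four unknowns induces isometries of $\ell_\infty^3$. Averaging any
right inverse over these symmetries gives $H^T/4$, which is therefore optimal. It
maps each vertex, up to sign and order, to $(3,-1,-1,-1)/4$. Hence
$\Lambda(H)=3/2$.

\section{Solution Sets of Under-determined Problems}
We first check that $\Lambda$ controls the dimension in the full generality of
Definition~\ref{def:weak}.

\begin{proposition}[Rectifiability]\label{prop:rect}
Let $G$ be uniformly weakly Newton differentiable on $\Z$ with constant $M$.
Suppose that each $z\in\Z$ has a surjective $H_z\in\HG(z)$ with
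$M\Lambda(H_z)<1$. Then $\Z$ is a countable union of Lipschitz images of subsets
of $\R^k$. In particular $\dim\Z\le k$.
\end{proposition}
\begin{proof}
If $S$ is a right inverse of $H_z$, then $S(HS)^{-1}$ is a right inverse of each
$H$ near $H_z$. So $\Lambda$ is upper semi-continuous, and we can choose a rational
matrix $H$ and a rational $\mu$ with $M+\|H-H_z\|<\mu<1/\Lambda(H)$.
By~\eqref{eq:weak}, there is $j\in\mathbb N$ such that
\begin{equation*}
  \|H(z-z')\|\le\mu\|z-z'\|\qquad\text{for }z'\in\Z,\ \|z-z'\|\le1/j .
\end{equation*}
Sort the zeros by the countably many triples $(H,\mu,j)$, and cut each class into
countably many pieces of diameter at most $1/j$. Let $S$ now be an optimal right
inverse of $H$. On each piece,
\begin{equation*}
  \|(I-SH)(z-z')\|\ge(1-\mu\Lambda(H))\|z-z'\| .
\end{equation*}
Thus $I-SH$ maps the piece into $\ker H$ with a Lipschitz inverse.
\end{proof}

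The converse needs two lemmas. The first expresses the absence of a small linear
right inverse through matrices of rank one.

\begin{lemma}[Trace Duality]\label{lem:dual}
Let $H$ be surjective. There are $W\in\R^{n\times n}$, positive weights
$c_1,\dots,c_J$ with sum $1$, and vectors with $\|y_j\|=\|\xi_j\|_*=1$ such that
\begin{equation*}
  \sum_{j=1}^Jc_j\,y_j\xi_j^T=WH,\qquad \tr W=\Lambda(H).
\end{equation*}
\end{lemma}
\begin{proof}
The right inverses of $H$ form an affine space at distance $\Lambda(H)$ from $0$.
By the Hahn--Banach theorem, some functional $S\mapsto\tr(BS)$ of norm one equals
$\Lambda(H)$ on this space. It vanishes on every $S$ with image in $\ker H$. Hence
$B$ vanishes on $\ker H$, and $B=WH$ for some $W$. Evaluating at a right inverse
gives $\tr W=\Lambda(H)$. Finally,
$\|S\|=\max\{\tr(y\xi^TS)~|~\|y\|=\|\xi\|_*=1\}$, so the dual unit ball is the
convex hull of the matrices $y\xi^T$.
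\end{proof}

The second is the standard lamination step; compare~\cite{MS}.

\begin{lemma}[Lamination]\label{lem:lam}
Let $K\subseteq\R^{n\times m}$ be open and convex. Let $A',A''\in K$ differ by a
matrix of rank one, and put $A=(1-s)A'+sA''$ with $0<s<1$. For each bounded open
$V$ and each $\eps>0$ there are a Lipschitz map $h$, compactly supported in $V$,
and an open $V'\subseteq V$ such that
\begin{gather*}
  \sup\|h\|\le\eps,\qquad A+\nabla h\in K\ \text{a.e.},\qquad
  A+\nabla h=A'\ \text{on }V',\\
  \vol_mV'\ge(1-s-\eps)\vol_mV .
\end{gather*}
\end{lemma}
\begin{proof}
Write $A'-A''=y\xi^T$. Let $\sigma$ be the continuous $1$-periodic function with
$\sigma(0)=0$, slope $s$ on $(0,1-s)$ and slope $s-1$ on $(1-s,1)$. Let
$\chi:V\to[0,1]$ be smooth, compactly supported, and equal to $1$ on an open set
$O$ of nearly full measure. Put $h(x)=N^{-1}\chi(x)\sigma(N\xi^Tx)\,y$. Both $h$
and the distance from $A+\nabla h$ to the segment $[A',A'']$ are of order $1/N$.
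Let $V'$ be the part of $O$ where $N\xi^Tx\in(0,1-s)+\mathbb Z$. There
$A+\nabla h=A'$, and $\vol_mV'\to(1-s)\vol_mO$ as $N\to\infty$. It remains to take
$N$ large.
\end{proof}

The idea is now to laminate along the directions of Lemma~\ref{lem:dual}. Giving
up a fraction $t$ of the volume lets us replace $H$ by approximately $(I+tMW)H$ on
the rest. This matrix has the same kernel as $H$, but its level sets are denser by
the factor $\det(I+tMW)\approx1+tM\Lambda(H)$. If $M\Lambda(H)>1$, some level set
gains area, and the gain can be repeated at all scales.

\begin{theorem}[Exact Threshold for a Given Differential]\label{thm:radius}
Let $H\in\R^{n\times m}$ be surjective, $k=m-n\ge1$, and $M>1/\Lambda(H)$. Then
there is $G:\R^m\to\R^n$ such that $G-H$ is $M$-Lipschitz and compactly supported,
and $\dim\Z>k$.
\end{theorem}
\begin{proof}
After a linear change of variables, under which we transport the norm, we may write
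$x=(a,b)\in\R^k\times\R^n$ and assume $Hx=b$. Put $K=\{A~|~\|A-H\|<M\}$. Take the
data of Lemma~\ref{lem:dual} and set $B_j=y_j\xi_j^T$, so that $\|B_j\|=1$. Fix
$\mu$ with $1/\Lambda(H)<\mu<M$. Since
$\det(I+t\mu W)=1+t\mu\Lambda(H)+O(t^2)$, we can fix $t\in(0,1/3)$ such that
$P=I+t\mu W$ satisfies
\begin{equation}\label{eq:gain}
  (1-t)\det P>1,\qquad(1+t)\mu<M .
\end{equation}

\emph{Step 1: lamination.} Put $A_0=H$ and $A_j=A_{j-1}+t\mu c_jB_j$. Then
$A_J=PH$, $\|A_j-H\|\le t\mu$, and
\begin{equation*}
  A_{j-1}=(1-tc_j)A_j+tc_j(A_j-\mu B_j).
\end{equation*}
By~\eqref{eq:gain}, both $A_j$ and $A_j-\mu B_j$ lie in $K$. Start with the map $H$
and the open set $(0,1)^m$. Apply Lemma~\ref{lem:lam} for $j=1,\dots,J$, each time
on the open set produced by the preceding application, and add the perturbations.
Note that $\prod_j(1-tc_j)\ge1-t$. For any $\eps\in(0,1)$ we therefore obtain a
Lipschitz map $g$ and an open set $V\subseteq(0,1)^m$ such that
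\begin{itemize}
\item $g-H$ is compactly supported in $(0,1)^m$, and $\nabla g\in K$ a.e.;
\item $\nabla g=PH$ on $V$, and $\vol_mV\ge1-t-\eps$;
\item $g(V)\subseteq(-\eps,1+\eps)^n$.
\end{itemize}

\emph{Step 2: a level set with excess area.} On each component of $V$ we have
$g(a,b)=Pb+\text{const}$. So a level set of $g$ meets each component in a
relatively open subset of a translate of $\ker H$. Fubini's theorem on each
component gives
\begin{equation*}
  \int_{(-\eps,1+\eps)^n}\vol_k\bigl(V\cap\{g=\eta\}\bigr)\,d\eta
  =\det P\,\vol_mV\ge(1-t-\eps)\det P .
\end{equation*}
By~\eqref{eq:gain}, for small $\eps$ the right-hand side exceeds $(1+2\eps)^n$.
Hence the integrand exceeds $1$ for some $\eta$. Replace $g(a,b)$ by
$g(a,b+\eta)-\eta$, and translate $V$ accordingly. Now $V$ and the support of
$g-H$ lie in
\begin{equation*}
  U=(0,1)^k\times(-2,2)^n .
\end{equation*}
Moreover, $V\cap\{g=0\}$ contains finitely many disjoint compact $k$-dimensional
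cubes $C_\nu$, parallel to the axes of $\R^k\times\{0\}$, with
$\sum_\nu\vol_kC_\nu>1$.

\emph{Step 3: restoring the Jacobian.} Pick $x_\nu\in C_\nu$. For small $\tau>0$
the closed $2\tau$-neighborhoods of the cubes are disjoint and lie in $V$. On the
one around $C_\nu$ we have $g(x)=A_J(x-x_\nu)$. Let $\chi$ equal $1$ on
$[0,\tau]$, vanish on $[2\tau,\infty)$, and be affine in between. Add to $g$ the
map
\begin{equation*}
  \sum_\nu\chi\bigl(\dist(x,C_\nu)\bigr)\,(H-A_J)(x-x_\nu).
\end{equation*}
The matrix $H-A_J$ vanishes on $\ker H$ and has norm at most $t\mu$, so
\begin{equation*}
  \|(H-A_J)(x-x_\nu)\|\le t\mu\dist(x,C_\nu).
\end{equation*}
On these neighborhoods the new Jacobian therefore differs from $H$ by at most
$t\mu+\tau^{-1}\cdot2\tau t\mu<M$. We keep the name $g$ for the new map. It equals
$H(x-x_\nu)$ within distance $\tau$ of $C_\nu$.

For small $r>0$, pack the cubes $C_\nu$ with disjoint grid cubes
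$q_i+r\bigl((0,1)^k\times\{0\}\bigr)$, $i=1,\dots,N$, so that
$Nr^k\to\sum_\nu\vol_kC_\nu$ as $r\to0$. Put $T_ix=q_i+rx$. For $r$ small enough,
the boxes $T_iU$ are disjoint subsets of $U$, and
\begin{equation}\label{eq:generator}
  Nr^k>1,\qquad g(x)=H(x-q_i)\quad\text{on }T_iU .
\end{equation}

\emph{Step 4: iteration.} Define $G_0=H$ and
\begin{equation*}
  G_{l+1}=\begin{cases}r\,G_l\circ T_i^{-1}&\text{on }T_iU,\ i=1,\dots,N,\\
  g&\text{elsewhere.}\end{cases}
\end{equation*}
If $G_l-H$ is compactly supported in $U$, then by~\eqref{eq:generator} the map
$G_{l+1}$ agrees with $g$ near the boundary of each $T_iU$. By induction, each
$G_l-H$ is Lipschitz and compactly supported in $U$, and $\nabla G_l\in K$ almost
everywhere. So $G_l-H$ is $M$-Lipschitz. Also
$\sup\|G_{l+1}-G_l\|\le r^l\sup\|g-H\|$. Hence $G_l$ converges uniformly to a map
$G$ for which $G-H$ is $M$-Lipschitz and supported in $\overline U$.

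The limit satisfies $G\circ T_i=rG$ on $\overline U$. For the set $F$ of
Proposition~\ref{prop:known}(3), this gives $\max_F\|G\|=r\max_F\|G\|$. Thus
$F\subseteq\Z$, and $\dim F=\log N/\log(1/r)>k$ by~\eqref{eq:generator}.
\end{proof}

\begin{remark}
For the matrix~\eqref{eq:example}, every $M$-Lipschitz perturbation with $M<2/3$
has a Lipschitz curve of solutions. For each $M\in(2/3,1)$ there is one with
$\dim\Z>1$, and on it the method still converges linearly from every starting
point.
\end{remark}

\section{Application: Thresholds in Terms of $M\Omega$}
We return to the condition $M\Omega<1$. In the Euclidean setting of~\cite{Pin} it
gives the expected dimension, and no other norm has this property.

\begin{corollary}[Characterization of Euclidean Norms]
For a norm on $\R^m$, $m\ge3$, the following are equivalent.
\begin{enumerate}
\item The norm is Euclidean.
\item For every $n<m$ and every norm on $\R^n$, each $G$ of class $(M,\Omega)$
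  with $M\Omega<1$ satisfies $\dim\Z\le m-n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a Euclidean norm $\Lambda(H)=\Omega(H)$, and Proposition~\ref{prop:rect}
applies. Conversely, assume~2 and let $H$ be the quotient map by a line $L$. If
$\Lambda(H)>1$, then Theorem~\ref{thm:radius} with $1/\Lambda(H)<M<1$
contradicts~2. So $H$ has a right inverse $S$ of norm one, and $(SH)^T$ is a
projection of norm one from the dual space onto the annihilator of $L$. By
Proposition~\ref{prop:known}(2) the dual norm is Euclidean, and hence so is the
given norm.
\end{proof}

To treat all norms at once, we introduce the extremal dimension.

\begin{definition}[Extremal Dimension]
For $k\ge1$ and $\theta\ge0$, let $d_k(\theta)$ be the supremum of $\dim\Z$ over
all $n$, all norms on $\R^{n+k}$ and $\R^n$, and all $G:\R^{n+k}\to\R^n$ of class
$(M,\Omega)$ with $M\Omega\le\theta$.
\end{definition}
Linear maps show that $d_k(\theta)\ge k$.

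\begin{lemma}[Comparison of the Step Bounds]\label{lem:ratio}
Over all norms and all surjective $H$ with a $k$-dimensional kernel, the supremum
of $\Lambda(H)/\Omega(H)$ equals $1+\lambda_k$. It is not attained.
\end{lemma}
\begin{proof}
Scale $H$ so that $\Omega(H)=1$, and put $L=\ker H$. Take the data of
Lemma~\ref{lem:dual}, and choose $x_j$ with $Hx_j=y_j$ and $\|x_j\|\le1$. The
matrix $T=\sum_jc_jx_j\xi_j^T$ satisfies $HT=WH$. So $L$ is invariant under $T$,
and
\begin{equation*}
  \Lambda(H)=\tr W=\tr T-\tr(T|_L).
\end{equation*}
Define $\Xi:\R^m\to\R^J$ by $(\Xi x)_i=\sqrt{c_i}\,\xi_i^Tx$, and put
$\widetilde T_{ij}=\sqrt{c_ic_j}\,\xi_i^Tx_j$. Then $\Xi T=\widetilde T\Xi$ and
$\tr T=\tr\widetilde T$. Since $T$ vanishes on $\ker\Xi$, we also have
$\tr(T|_L)=\tr(\widetilde T|_{\Xi L})=\tr(\widetilde T\Pi)$, where $\Pi$ is the
orthogonal projection onto $\Xi L$. Using $|\widetilde T_{ij}|\le\sqrt{c_ic_j}$
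and $0\le\Pi_{ii}\le1$, we obtain
\begin{equation*}
  \Lambda(H)=\tr\bigl(\widetilde T(I-\Pi)\bigr)
  \le1-2\sum_ic_i\Pi_{ii}+\sum_{i,j}\sqrt{c_ic_j}\,|\Pi_{ij}| .
\end{equation*}
If $\Pi=0$, the right-hand side is $1$. Otherwise the first sum is positive, and
the second is at most $\lambda_k$ by Proposition~\ref{prop:known}(1). In both cases
$\Lambda(H)<1+\lambda_k$.

For the lower bound we repeat coordinates, as in the usual proof of the Daugavet
equation. Let $0<\lambda<\lambda_k$. Choose a $k$-dimensional
$L_0\subseteq\ell_\infty^N$ such that every projection onto $L_0$ has norm at least
$\lambda$. Let $\iota:\ell_\infty^N\to\ell_\infty^{Np}$ repeat each coordinate
$p\ge2$ times, and let $E:\ell_\infty^{Np}\to\ell_\infty^N$ average over these
blocks. Let $H$ be the quotient map by $L=\iota L_0$.

For a right inverse $S$ of $H$, the matrix $P=I-SH$ is a projection onto $L$ with
$\|I-P\|\le\|S\|$. Permutations within the blocks are isometries that fix $L$
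pointwise. Averaging the conjugates of $P$ by them gives
\begin{equation*}
  \|I-\iota P_0E\|\le\|S\|,
\end{equation*}
where $P_0=EP\iota$ is a projection onto $L_0$. Choose a unit vector $v$ and an
index $i$ with $(P_0v)_i=\|P_0\|$. Form $x$ by changing one entry in the $i$-th
block of $\iota v$ to $-1$. Then $\|x\|=1$ and $\|Ex-v\|\le2/p$. At the changed
entry, $\iota P_0Ex-x$ is at least $(1-2/p)\|P_0\|+1$. Hence
$\Lambda(H)\ge1+(1-2/p)\lambda$, while $\Omega(H)=1$. Let $p\to\infty$ and
$\lambda\to\lambda_k$.
\end{proof}

\begin{theorem}[Sharp Threshold for All Norms]\label{thm:universal}
For every $k\ge1$,
\begin{equation*}
  d_k(\theta)=k\quad\Longleftrightarrow\quad\theta\le\frac1{1+\lambda_k}.
\end{equation*}
For $k=1,2,3$ the threshold is $1/2$, $3/7$ and $(3-\sqrt5)/2$, respectively.
\end{theorem}
\begin{proof}
If $M\Omega\le1/(1+\lambda_k)$, then Lemma~\ref{lem:ratio} gives $M\Lambda(H)<1$
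for every matrix in the Newton differential, and Proposition~\ref{prop:rect}
applies. If $\theta>1/(1+\lambda_k)$, the same lemma provides $H$ with
$\Omega(H)=1$ and $\Lambda(H)>1/\theta$. Apply Theorem~\ref{thm:radius} with
$M=\theta$.
\end{proof}

\section{The Largest Solution Sets}
Above the threshold, the dimension remains bounded independently of the number of
equations. The following argument is that of Ma\~n\'e~\cite{Man}.

\begin{proposition}[Covering Bound]\label{prop:cover}
If $\theta<1$ and $0<\eps<1-\theta$, then
\begin{equation*}
  d_k(\theta)\le k\,\frac{\log(1+8/\eps)}{\log\bigl(1/(\theta+\eps)\bigr)} .
\end{equation*}
\end{proposition}
\begin{proof}
Fix $\theta'\in(\theta,1-\eps)$. Consider a closed ball with any center $x$ and
radius $\rho$, and pick $H\in\HG(x)$. By~\eqref{eq:weak}, if $\rho$ is below a
constant independent of $x$, each zero in the ball is within $\theta'\rho$ of a
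point of $\A(x,H)$. These points form a set of diameter at most $4\rho$ in a
$k$-dimensional affine space. By comparison of volumes, this set has an
$\eps\rho$-net with at most $(1+8/\eps)^k$ points. So the zeros in the ball are
covered by that many balls of radius $(\theta'+\eps)\rho$. Iterating gives the
bound with $\theta'$ in place of $\theta$. Let $\theta'\to\theta$.
\end{proof}

To show that this is asymptotically optimal, we realize the line with the metric
$|s-t|^\alpha$ as a solution set. We first embed it by coordinates that are almost
increasing.

\begin{lemma}[One-sided Embedding]\label{lem:embed}
For $\alpha,\eps\in(0,1)$ there are $m\ge2$ and $u:\R\to\ell_\infty^m$ such that,
for all $s<t$,
\begin{equation*}
  -\eps\le\frac{u_i(t)-u_i(s)}{(t-s)^\alpha}\le1+\eps\quad\text{for all }i,
  \qquad\max_i\frac{u_i(t)-u_i(s)}{(t-s)^\alpha}\ge1-\eps .
\end{equation*}
\end{lemma}
\begin{proof}
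Choose $p\ge2$ with $(p-1)^{-\alpha}\le\eps/2$. Let $\varphi$ be $p$-periodic,
rising linearly from $0$ to $1$ on $[0,1]$ and falling linearly to $0$ on $[1,p]$.
For $\beta>0$ and $c\in\R$ put
$\varphi_{\beta,c}(t)=\beta^\alpha\bigl(\varphi(t/\beta+c)-\varphi(c)\bigr)$. With
$h=(t-s)/\beta$, the quotient
\begin{equation*}
  \frac{\varphi_{\beta,c}(t)-\varphi_{\beta,c}(s)}{(t-s)^\alpha}
\end{equation*}
has absolute value at most $\min\{h^{1-\alpha},h^{-\alpha}\}\le1$. It is also at
least $-h^{-\alpha}\min\{h/(p-1),1\}\ge-\eps/2$.

For $B\ge4$ define $u_{\beta,c}=\sum_{l\in\mathbb Z}\varphi_{\beta B^l,c}$, which
converges by the first estimate. For given $s<t$, exactly one term has
$h\in[B^{-1/2},B^{1/2})$. Fix $B$ so large that the quotients of all other terms
have absolute sum at most $\eps/2$. Then every $u_{\beta,c}$ satisfies the first
assertion.

As coordinates of $u$ take the functions $u_{\beta,c}$, with $\beta$ in a finite
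net of $[1,B]$ and $c$ in a finite net of $[0,p]$. If the nets are fine enough,
then for any $s<t$ we can choose first $\beta,l$ and then $c$ so that
\begin{equation*}
  h=\frac{t-s}{\beta B^l}\in\Bigl[1-\frac\eps2,1-\frac\eps4\Bigr],\qquad
  \frac s{\beta B^l}+c\in\Bigl[0,\frac\eps4\Bigr]+p\mathbb Z .
\end{equation*}
This term is the distinguished one, and its quotient is
$h^{1-\alpha}\ge1-\eps/2$. The second assertion follows.
\end{proof}

The existence of suitable linearizations will reduce to the next inequality.

\begin{lemma}[Monotone Chains]\label{lem:chain}
Let $0<\vartheta<1$, $D\vartheta^D\ge10$ and $\alpha=1/D$. Let
$\rho:\R\to[0,\infty)$ satisfy $\rho(s)+\rho(t)\ge|s-t|^\alpha$ for all $s,t$.
Then, for all $t_1<\dots<t_J$,
\begin{equation*}
  \sum_{l=1}^{J-1}(t_{l+1}-t_l)^\alpha\le2\vartheta\sum_{l=1}^J\rho(t_l).
\end{equation*}
\end{lemma}
\begin{proof}
The hypothesis gives $D>10$ and
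$\vartheta\ge(10/D)^{1/D}\ge e^{-1/(10e)}>2/3$. By adding a small constant, we may
assume $\rho>0$. After a translation and a scaling, the least of the values
$\rho(t_l)$ is $1/2$ and is attained at the point $0$. Then
\begin{equation*}
  2\rho(t_l)\ge w(|t_l|),\qquad w(s)=\max\{1,\,2s^\alpha-1\}.
\end{equation*}
List the non-negative points as $0=s_0<s_1<\cdots$, and put $h_l=s_l-s_{l-1}$. It
suffices to prove
\begin{equation}\label{eq:side}
  \sum_{l\ge1}\bigl(h_l^\alpha-\vartheta w(s_l)\bigr)\le\vartheta/2 .
\end{equation}
Indeed, the same bound then holds for the negative points, and the point $0$
contributes $2\vartheta\rho(0)=\vartheta$ to the right-hand side of the claim.

If $s_l^\alpha>2$, then $h_l^\alpha\le s_l^\alpha\le\frac23w(s_l)$, so the term is
non-positive. For the other terms we use $h^\alpha\le a+\alpha a^{1-D}h$, which
follows from concavity at $h=a^D$, with $a=\vartheta w(s_l)$. Since $w^{1-D}$ is
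non-increasing, the sum in~\eqref{eq:side} is at most
\begin{equation*}
  \alpha\vartheta^{1-D}\int_0^{2^D}w(s)^{1-D}\,ds .
\end{equation*}
By convexity, $\sigma^{3/2}\le2\sigma-1$ for $\sigma\in[1,2]$. So on $[1,2^D]$ we
have $w(s)^{1-D}\le s^{-3(1-\alpha)/2}\le s^{-5/4}$, and the integral is at most
$1+4=5$. Finally, $5\alpha\vartheta^{1-D}\le\vartheta/2$ by hypothesis.
\end{proof}

\begin{proposition}[Solution Curves of Large Dimension]\label{prop:curve}
Let $0<\theta<1$ and $D\theta^D>10$. Then there is a Lipschitz map
$G:\ell_\infty^m\to\ell_\infty^m/\R(1,\dots,1)$ of class $(\theta,1)$, for some
$m$, whose solution set is bi-Lipschitz equivalent to $(\R,|s-t|^{1/D})$.
\end{proposition}
\begin{proof}
Choose $\vartheta\in(0,\theta)$ with $D\vartheta^D\ge10$. Then choose $\eps>0$ so
small that $\theta'=(\vartheta+\eps)/(1-\eps)$ satisfies
$(1+\eps)\theta'\le\theta$. Take $u$ from Lemma~\ref{lem:embed} with
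$\alpha=1/D$, and let $\Gamma=u(\R)$, which is closed. Let $H$ be the quotient map
by the constant vectors, so that
\begin{equation*}
  \|Hv\|=\tfrac12\max_{i,j}(v_i-v_j).
\end{equation*}

\emph{Step 1: a linearization at each point.} We claim that for every $x$ there is
$y=y(x)$ with
\begin{equation}\label{eq:onepoint}
  \|H(y-z)\|\le\theta'\|x-z\|\qquad\text{for all }z\in\Gamma .
\end{equation}
This is the system of difference constraints
\begin{equation*}
  y_i-y_j\le u_i(t)-u_j(t)+2\theta'\|x-u(t)\|\qquad\text{for all }i,j,t .
\end{equation*}
Suppose that the right-hand sides have a non-negative sum along every cycle of
indices, for every choice of the parameters $t$. Then their infima over $t$ are
finite and have no negative cycle, and shortest-path distances give a solution.
After regrouping the sum, we must therefore show that
\begin{equation}\label{eq:cycle}
  \sum_l\bigl(u_{i_l}(t_l)-u_{i_l}(t_{l+1})\bigr)\le2\theta'\sum_l\|x-u(t_l)\|
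\end{equation}
for all finite cyclic sequences $(i_l,t_l)$.

Put $\rho(t)=\|x-u(t)\|/(1-\eps)$, so that $\rho(s)+\rho(t)\ge|s-t|^\alpha$. By
Lemma~\ref{lem:embed}, the left-hand side of~\eqref{eq:cycle} is at most
\begin{equation*}
  \sum_{l:\,t_l>t_{l+1}}(t_l-t_{l+1})^\alpha+\eps\sum_l|t_l-t_{l+1}|^\alpha .
\end{equation*}
Cut the cycle into maximal strictly decreasing runs, which are disjoint, and apply
Lemma~\ref{lem:chain} to each. The first term is then at most
$2\vartheta\sum_l\rho(t_l)$. The second is at most $2\eps\sum_l\rho(t_l)$. This
proves~\eqref{eq:cycle}.

\emph{Step 2: a Lipschitz choice.} A Whitney decomposition of
$\R^m\setminus\Gamma$ with subdivided cubes~\cite[Chapter~VI]{Ste} provides a
locally finite smooth partition of unity $\{\chi_j\}$ and points $x_j$ such that
\begin{equation*}
  \|x-x_j\|\le\eps\dist(x,\Gamma)\ \text{ on }\operatorname{supp}\chi_j,
  \qquad\sum_j\|\nabla\chi_j(x)\|_*\le\frac C{\dist(x,\Gamma)} .
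\end{equation*}
Define $R(x)=\sum_j\chi_j(x)Hy(x_j)$ off $\Gamma$, and $R=H$ on $\Gamma$.
By~\eqref{eq:onepoint},
\begin{equation}\label{eq:R}
  \|R(x)-Hz\|\le\theta\|x-z\|\qquad\text{for }x\in\R^m,\ z\in\Gamma .
\end{equation}
For $x\in\Gamma$ we use here that~\eqref{eq:onepoint} forces $Hy(x)=Hx$.

For $x\notin\Gamma$, with $z$ a nearest point of $\Gamma$, we have
$\nabla R(x)=\sum_jH(y(x_j)-z)\nabla\chi_j(x)$. Hence
$\|\nabla R(x)\|\le C\theta$. A segment either avoids $\Gamma$, and then this bound
applies along it, or it contains some $z\in\Gamma$, and then~\eqref{eq:R} applies
to both endpoints. So $R$ is Lipschitz. We put $G=H-R$. Then $G$ vanishes on
$\Gamma$, and~\eqref{eq:R} reads
\begin{equation}\label{eq:G}
  \|G(x)-H(x-z)\|\le\theta\|x-z\|\qquad\text{for }x\in\R^m,\ z\in\Gamma .
\end{equation}

\emph{Step 3: there are no other zeros.} Fix $x$. By Lemma~\ref{lem:embed}, and as
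$\eps<1/2$, the continuous function
\begin{equation*}
  t\mapsto\max_i\bigl(u_i(t)-x_i\bigr)+\min_i\bigl(u_i(t)-x_i\bigr)
\end{equation*}
tends to $\pm\infty$ as $t\to\pm\infty$. At one of its zeros, the point $z=u(t)$
satisfies $\|H(x-z)\|=\|x-z\|$. By~\eqref{eq:G},
$\|G(x)\|\ge(1-\theta)\dist(x,\Gamma)$. Thus $\Z=\Gamma$, and~\eqref{eq:G} shows
that $G$ is of class $(\theta,1)$ with $\HG\equiv\{H\}$.
\end{proof}

\begin{theorem}[Asymptotics of the Extremal Dimension]\label{thm:asymptotic}
As $\theta\uparrow1$, uniformly in $k\ge1$,
\begin{equation*}
  d_k(\theta)=\bigl(1+o(1)\bigr)\,\frac k{1-\theta}\,\log\frac1{1-\theta}.
\end{equation*}
\end{theorem}
\begin{proof}
Put $\eta=1-\theta$. The upper bound is Proposition~\ref{prop:cover} with
$\eps=\eta/\log(1/\eta)$.

For the lower bound, fix $\gamma\in(0,1)$ and put
$D=\gamma\log(1/\eta)/\log(1/\theta)$. Then $D\theta^D=D\eta^\gamma\to\infty$, so
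Proposition~\ref{prop:curve} applies when $\theta$ is near $1$. Take the product of
$k$ copies of its map, with the maximum of the norms on both sides. The product is
again of class $(\theta,1)$ and has $k$ more unknowns than equations. Its solution
set is bi-Lipschitz equivalent to $(\R^k,\|s-t\|_\infty^{1/D})$, which has
dimension $kD$. Since $\gamma<1$ was arbitrary, the proof is complete.
\end{proof}

\section{Conclusions and Further Works}
For Lipschitz perturbations of a linear map, convergence of the Newton-type method
requires only a bound on the shortest step, while the dimension of the solution
set is governed by the best linear rule for choosing a step. The two agree in
Euclidean norms. In general, their ratio can come arbitrarily close to
$1+\lambda_k$.

Three questions remain open here. We have not decided the borderline case
$M\Lambda(H)=1$ for an individual matrix. We do not know $d_k(\theta)$ exactly
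between the threshold and $1$. Finally, the maps of Proposition~\ref{prop:curve}
satisfy the Newton estimate relative to $\Z$, as in~\cite{Pin}, whereas those of
Theorem~\ref{thm:radius} satisfy it relative to every point. We do not know whether
Theorem~\ref{thm:asymptotic} persists under that stronger requirement.

\end{document}
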